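# Approximate selection and sampling among the $K$ best assignments in time sublinear in $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking algorithms reach the $K$-th best assignment by generating all those that precede it. It is shown here that a randomised algorithm can avoid this if a relative error $\varepsilon$ in the rank is accepted. For a network with $2n$ nodes and integer costs between $0$ and $C$, an assignment of rank $(1\pm\varepsilon)K$, or an almost uniform sample from the $K$ best assignments, is obtained in time $K^{0.45}\,\mathrm{poly}(n,C,1/\varepsilon)$. Within the same bound, the $K$-th least cost is found exactly for all but a fraction $\varepsilon$ of the ranks $K$. For costs written in binary, approximate selection and sampling take time $K^{0.92}\,\mathrm{poly}(n,\log C,1/\varepsilon)$.

**Key words:** Ranking assignments, approximate counting, randomised algorithms

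**AMS classification:** 90C27, 05C85, 68W20

## 1 Introduction

Murty [17] showed in 1968 how to list the $K$ least cost assignments of a network with $2n$ nodes. Chegireddy and Hamacher [3] reduced the time to $\mathcal O(Kn^3)$. Pascoal, Captivo and Clímaco [18] reached the same bound by reoptimising Murty's subproblems in reverse order, and stressed the use of ranking for alternative solutions, constrained problems and multicriteria analysis. Related work is surveyed in [8].

Often the whole list is not needed. One may want to know the cost at rank $K$, or to see a few representative alternatives among the $K$ best. However much the time per solution is reduced, a method that lists spends at least $K$ steps on these questions.

The aim of this work is to answer them, approximately, in fewer steps. Two randomised algorithms are presented. Each returns an assignment of rank $(1\pm\varepsilon)K$, or an almost uniform sample from the $K$ best.

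- The first depends on $K$ through the factor $K^{0.45}$ and is polynomial in the largest cost (Theorem 1). Its counting and sampling routines also cover non-bipartite graphs and a fixed number of criteria.
- The second has the factor $K^{0.92}$ and is polynomial in the binary length of the costs (Theorem 2).

To our knowledge, no bound of the form $K^{\beta}\,\mathrm{poly}(n)$ with $\beta<1$ was known for either task, even for costs $0$ and $1$ and fixed $\varepsilon$.

Section 2 collects some facts about the assignment problem. Section 3 defines the two tasks, reviews earlier methods and reduces both tasks to counting. Its subsections contain the two algorithms and an example. Section 4 draws conclusions.

## 2 The assignment problem

Consider a complete bipartite network whose node sets $\mathcal N_1$ and $\mathcal N_2$ are both numbered $1,\dots,n$, with $n\ge2$. Each arc $(i,j)$ has a cost $c_{ij}\in\{0,\dots,C\}$, where $C\geq 2$. An assignment is a permutation $a$, identified with its set of arcs $(i,a(i))$, and its cost is $c(a)=\sum_i c_{i\,a(i)}$. A *subnetwork* is obtained by deleting arcs. An arc $(i,j)$ is *forced* by deleting the other arcs that leave $i$.

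Three standard facts will be used.

**(F1)** If a subnetwork has an assignment, then an optimal dual solution gives, in polynomial time, reduced costs $w_{ij}\ge0$ such that $w(a)$ is the cost of $a$ minus the optimal cost.

**(F2)** A multiset of arcs that meets each node of $\mathcal N_1\cup\mathcal N_2$ exactly twice is the sum of two assignments.

**(F3)** For a set $\mathcal F$ of assignments, let
$$P_{\mathcal F}(z)=\sum_{a\in\mathcal F}\operatorname{sgn}(a)\prod_i z_{i\,a(i)}.$$
Suppose $\mathcal F$ consists of the assignments of a subnetwork whose costs lie in a given set $V$. Then $P_{\mathcal F}$ is the sum of the coefficients of $t^v$, $v\in V$, in $\det(z_{ij}t^{c_{ij}})$, where deleted arcs give zero entries. By interpolation, it can be evaluated at a complex rational point in time polynomial in $n$, $C$ and the size of the point.

Fact (F3) underlies the randomised algorithms for exact matching [2, 16], which test whether $P_{\mathcal F}$ is zero.

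## 3 The selection and sampling problems

Ties are broken lexicographically, by means of the *code*
$$\kappa(a)=n^n c(a)+\sum_{i=1}^n (a(i)-1)\,n^{n-i}.$$
The code is itself a sum of arc costs, of polynomial binary length, and distinct assignments have distinct codes. Let $a_1,a_2,\dots$ be the assignments by increasing code. The *rank* of $a_k$ is $k$. Given $1\le K\le n!$ and $0<\varepsilon\le1/4$, the two problems are:

- **Selection.** With probability at least $1-\varepsilon$, return an assignment whose rank lies between $(1-\varepsilon)K$ and $(1+\varepsilon)K$.
- **Sampling.** Return an assignment whose distribution is within total variation distance $\varepsilon$ of the uniform distribution on $\{a_1,\dots,a_K\}$.

Ranks count assignments; the different problem of ranking distinct cost values is studied in [7]. Computing $c(a_K)$ exactly, with $K$ in binary, is #P-hard, since for costs $0$ and $1$ it yields a permanent [19].

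Solutions below a cost bound can be counted approximately in polynomial time for knapsack problems [6] and for paths in acyclic networks [15]. Assignments can be counted approximately when there is no cost bound [10]. That method allows weights $x^{c(a)}$, but no choice of $x$ need give noticeable probability to the costs near $c(a_K)$. The enumerate-or-sample method of [4] has a running time governed by a worst-case bound on the number of solutions.

Godsil and Gutman [9], and Karmarkar et al. [13], estimate a permanent by the squared modulus of a random determinant. The latter use $\mathcal O(2^{n/2}/\varepsilon^2)$ trials. The same kind of estimator is used below, but it is analysed in terms of the number of solutions instead of $n$.

For a subnetwork $H$, let $N_H(\lambda)$ be the number of its assignments with code at most $\lambda$. The symbol $\mathcal O^*$ hides factors polynomial in $n$, $\log C$, $1/\varepsilon$ and $\log(1/\delta)$.

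A *counter* receives $H$, $\lambda$, a cap $y\ge1$, and parameters $\varepsilon,\delta$. With probability at least $1-\delta$, it returns a number within $\varepsilon y$ of $\min\{N_H(\lambda),y\}$. The cap is needed because a search for the right $\lambda$ visits values where $N_H(\lambda)$ is far larger than $K$.

**Lemma 1.** *Given a counter, selection and sampling can be done with $\mathcal O^*(1)$ additional time and $\mathcal O^*(1)$ calls to it. Each call has cap $\mathcal O(K)$, accuracy $\Omega(\varepsilon/n)$ and inverse polynomial failure probability.*

*Proof.* If $\varepsilon K<1$, apply Murty's algorithm to the codes. Assume therefore that $\varepsilon K\ge1$, and write $N(\lambda)$ for the count in the whole network.

Perform a binary search on $\lambda$ with cap $2K$ and accuracy $\varepsilon/2$. An answer below $K$ implies $N(\lambda)\le(1+\varepsilon)K$, and any other answer implies $N(\lambda)\ge(1-\varepsilon)K$. Since $N(\lambda)\le N(\lambda-1)+1$, the search ends with a value $\lambda$ such that
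$$(1-\varepsilon)K\le N(\lambda)\le(1+2\varepsilon)K .$$

Next, any $N_H(\lambda)$ can be estimated with small relative error. Use an accuracy $\varepsilon'\le1/4$ and caps $y=1,2,4,\dots$, and stop at the first answer below $y/2$. Then $N_H(\lambda)<y$. If $y=1$, the count is zero. Otherwise the preceding answer shows that $N_H(\lambda)\ge y/8$, so the relative error is at most $8\varepsilon'$. In particular, caps above $16K$ need not be tried.

Now sample as in [11]. For $i=1,\dots,n$, choose $a(i)$ with probability proportional to the estimated number of completions with code at most $\lambda$, using relative error $\varepsilon/(4n)$. Each of the first $N(\lambda)$ assignments receives at least $(1-\varepsilon/(2n))^n\ge1-\varepsilon/2$ times its uniform probability. Allowing total failure probability $\varepsilon/2$ for these calls, the sample is within distance $\varepsilon$ of uniform on those assignments. It is therefore within $3\varepsilon$ of uniform on the first $K$.

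Each sample has rank above $(1-2\varepsilon)N(\lambda)$ with probability at least $\varepsilon$. For selection, draw $\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ samples and return the one with the largest code. With probability at least $1-\varepsilon$, its rank lies between $(1-3\varepsilon)K$ and $(1+2\varepsilon)K$. Finally, allow failure probability $\varepsilon$ for the binary search and replace $\varepsilon$ by $\varepsilon/4$. ∎

Both counters use the following form of the Chernoff bounds. Let $\overline W$ be the average of $M$ independent copies of a variable with values in $[0,T]$ and mean $\mu$. Then
$$M\ge\frac{3T\ln(2/\delta)}{\varepsilon^2y}\quad\Longrightarrow\quad \Pr\Big[\,\big|\min\{\overline W,y\}-\min\{\mu,y\}\big|>\varepsilon y\Big]\le\delta. \tag{1}$$
For $\mu\le y$ this is the two-sided bound. For $\mu>y$ only the lower tail matters.

### 3.1 Algorithm for bounded costs

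Fix the constants
$$\alpha=\frac1{\ln2}-1=0.4426\ldots,\qquad \eta=\frac1{64},\qquad \beta=(1+\eta)\alpha<0.45 .$$

Let $P$ be a multilinear polynomial in $m$ variables with $N$ terms, each with coefficient $\pm1$. In this subsection the variables are independent and uniform on the complex unit circle. Distinct monomials are orthogonal, so $\mathbb E|P|^2=N$. Algorithm 1 estimates a truncated version of this mean.

> **Algorithm 1** – *Estimating* $\min\{N,y\}$ *from values of* $P$
>
> $Y\leftarrow(8m+4)y$; $\quad T\leftarrow(2Y)^{1+\beta}\varepsilon^{-1/\eta}$; $\quad M\leftarrow\lceil3T\ln(2/\delta)/(\varepsilon^2y)\rceil$
>
> **For** $k=1,\dots,M$ **Do**
>
> $\qquad$ Draw $z$ and set $W_k\leftarrow\min\{|P(z)|^2,T\}$, computed with error at most $\varepsilon$
>
> **EndFor**
>
> **Return** $\min\{(W_1+\dots+W_M)/M,\;y\}$

Lemma 2 bounds the loss caused by truncation. It is a Hausdorff–Young inequality on the binary cube. Kane and Tao [12] proved the sharp bound for the fourth moment, and Crmarić, Kovač and Shiraki [5] obtained sharp bounds for general exponents. No novelty is claimed for the weaker form needed here. A short proof is included, whose induction step is the usual one [1].

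**Lemma 2.** $\mathbb E|P|^{2+2\eta}\le N^{1+\eta(1+\beta)}$.

*Proof.* Put $q=2+2\eta$ and $p=2/(1+\alpha\eta)$. First it will be shown that, for complex numbers $b_0,b_1$ and a single variable $z$,
$$\mathbb E|b_0+b_1z|^q\le\big(|b_0|^p+|b_1|^p\big)^{q/p}. \tag{2}$$

By homogeneity, assume $|b_0|^2=x$ and $|b_1|^2=1-x$, with $0<x<1$. Then $|b_0+b_1z|^2$ is distributed as $1+\rho\cos\theta$, where $\theta$ is uniform and $\rho^2=4x(1-x)$. In the binomial series of $(1+\rho\cos\theta)^{1+\eta}$, the odd terms have mean zero. For $k\ge1$,
$$0\le\binom{1+\eta}{2k}\le\frac{\eta(1+\eta)}{2k(2k-1)} .$$
Moreover,
$$\sum_{k\ge1}\frac{\mathbb E\cos^{2k}\theta}{2k(2k-1)}=\mathbb E\big[(1+\cos\theta)\ln(1+\cos\theta)\big]=1-\ln2, \tag{3}$$
because the Fourier series of $\ln(1+\cos\theta)$ starts with $-\ln2+2\cos\theta$. Since $\rho^{2k}\le\rho^2$, the left side of (2) is at most $1+\eta(1+\eta)(1-\ln2)\rho^2$.

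For the right side, let $h=-x\ln x-(1-x)\ln(1-x)$. The weighted arithmetic-geometric mean inequality gives
$$x^{p/2}+(1-x)^{p/2}\ge e^{(1-p/2)h}.$$
Also $(q/p)(1-p/2)=\eta(1+\eta)\alpha$, and the binary entropy satisfies the standard bound $h\ge4x(1-x)\ln2$. Hence the right side of (2) is at least $1+\eta(1+\eta)\alpha\rho^2\ln2$. As $\alpha\ln2=1-\ln2$, this proves (2).

Now write $P=P_0+z_mP_1$, where $P_0$ and $P_1$ do not involve $z_m$. Apply (2) to $z_m$, and then the triangle inequality in $L^{q/p}$. This gives
$$\|P\|_q^p\le\big\||P_0|^p+|P_1|^p\big\|_{q/p}\le\|P_0\|_q^p+\|P_1\|_q^p .$$
By induction on $m$, $\|P\|_q^p\le N$. Finally, $q/p=1+\eta(1+\beta)$. ∎

Lemma 2 is of no direct use when $N$ is much larger than the cap. The next proof handles that case by comparing $P$ with a polynomial that has the right number of terms.

**Lemma 3.** *Whatever the value of $N$, Algorithm 1 returns a number within $3\varepsilon y$ of $\min\{N,y\}$ with probability at least $1-\delta$. It uses $y^\beta\,\mathrm{poly}(m,1/\varepsilon,\log(1/\delta))$ evaluations of $P$.*

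*Proof.* The number of evaluations follows from the definition of $M$. Let $\mu=\mathbb E\min\{|P|^2,T\}$. By (1), and since the numerical error is at most $\varepsilon\le\varepsilon y$, it suffices to prove that
$$|\min\{\mu,y\}-\min\{N,y\}|\le\varepsilon y.$$

If $N\le2Y$, this follows from Lemma 2, which gives
$$0\le N-\mu\le T^{-\eta}\,\mathbb E|P|^{2+2\eta}\le N\big(N^{1+\beta}/T\big)^\eta\le\varepsilon N. \tag{4}$$

If $N>2Y$, it is enough to show that $\mu\ge y$. Write $P=P_0+z_mP_1$ and keep whichever of $P_0,P_1$ has more terms. Repeat with further variables until at most $2Y$ terms remain. The resulting polynomial $G$ has at least $Y$ terms. Applying (4) to $G$ gives
$$\mathbb E\min\{|G|^2,T\}\ge 3Y/4 .$$

Fix the variables that were not removed, at values for which $|G|\ge1$. Jensen's formula states that $\mathbb E\ln|b_0+b_1z|=\ln\max\{|b_0|,|b_1|\}$. Applying it to each removed variable in turn, as in [14], shows that
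$$U=\log_2\big(|P|^2/|G|^2\big)$$
has non-negative conditional mean. Also $U\le2m$, since $|P|\le2^m$. If $\pi$ is the conditional probability that $U\ge-1$, then $0\le2m\pi-(1-\pi)$. Thus $|P|^2\ge|G|^2/2$ with conditional probability at least $1/(2m+1)$.

The values with $|G|<1$ contribute at most $1$ to $\mathbb E\min\{|G|^2,T\}$. Therefore
$$\mu\ge\frac{3Y/4-1}{2(2m+1)}\ge\frac{Y/2}{4m+2}=y. \qquad ∎$$

**Theorem 1.** *For integer costs between $0$ and $C$, selection and sampling can be done by a randomised algorithm in time $K^{0.45}\,\mathrm{poly}(n,C,1/\varepsilon)$.*

*Proof.* By Lemma 1, a counter suffices. Given $H$ and an integer $\lambda\ge0$, write
$$\lambda+1=n^nc_0+\sum_i(j_i-1)n^{n-i},\qquad j_i\in\{1,\dots,n\}.$$
An assignment has code at most $\lambda$ exactly when one of the following $n+1$ disjoint cases holds:

- $c(a)<c_0$;
- for a given $i$: $c(a)=c_0$, $a(k)=j_k$ for all $k<i$, and $a(i)<j_i$.

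Each case describes a set of the kind in (F3). So the polynomial $P_{\mathcal F}$ of the assignments counted by $N_H(\lambda)$ can be evaluated in time polynomial in $n$, $C$ and the precision. It has $m=n^2$ variables and at most $2^m$ terms, so $\mathcal O(m+\log(1/\varepsilon))$ bits of each variable give $|P_{\mathcal F}|^2$ with error at most $\varepsilon$. By Lemma 3, Algorithm 1 with $\varepsilon/3$ in place of $\varepsilon$ is the required counter. ∎

Since there are few possible costs, a small error in the rank seldom changes the cost.

**Corollary 1.** *For integer costs between $0$ and $C$, there is a randomised algorithm with the time bound of Theorem 1 and the following property. For every network and every $K_0\le n!$, and for all but at most $\varepsilon K_0$ of the ranks $K\le K_0$, it returns an assignment of cost exactly $c(a_K)$ with probability at least $1-\varepsilon$.*

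*Proof.* Select with accuracy $\varepsilon'=\varepsilon/(2nC+2)$. Suppose the selection succeeds and returns rank $K'$, so that $|K'-K|\le\varepsilon'K_0$. If $c(a_{K'})\ne c(a_K)$, then the last rank $r$ of some cost value satisfies $\min\{K,K'\}\le r<\max\{K,K'\}$. There are at most $nC+1$ such ranks $r$, and each can affect at most $2\varepsilon'K_0$ values of $K$. ∎

**Corollary 2.** *Fix $d$. Consider a graph with $2n$ nodes, not necessarily bipartite, whose edges have cost vectors in $\{0,\dots,C\}^d$. Let $N$ be the number of perfect matchings whose total cost vector lies in a given list $V$. Then $N$ can be estimated with relative error $\varepsilon$ and, if $N>0$, one of these matchings can be sampled within distance $\varepsilon$ of uniform. With probability at least $1-\varepsilon$, the estimate is correct and the time is $(N+1)^{0.45}\,\mathrm{poly}(n,C,1/\varepsilon)$.*

*Proof.* In (F3), use $d$ variables $t_1,\dots,t_d$ and the Pfaffian of the skew-symmetric matrix of the graph. Each perfect matching again contributes one multilinear monomial with coefficient $\pm1$. Interpolation needs $(nC+1)^d$ Pfaffians, each computed by elimination. Apply Lemma 3, followed by the doubling and sampling steps in the proof of Lemma 1. In the sampling step, choose each time the partner of the first uncovered node. ∎

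In particular, $V$ may be the set of vectors satisfying some side constraints. It may also be the set of non-dominated vectors, since the attained vectors can be found with cap $y=1$. The time then depends only on the number of feasible, or efficient, solutions.

### 3.2 Algorithm for arbitrary costs

When $C$ is exponentially large, the costs must be rounded before determinants can be used. Fix $H$ and $\lambda$ with $N_H(\lambda)\ge1$. Apply (F1) to the codes, and let $\Delta\ge0$ be $\lambda$ minus the least code. The assignments to be counted are those with $w(a)\le\Delta$.

Put $\gamma=(n+1)^{-2}$ and delete the arcs with $w_{ij}>\Delta$. If $\Delta>0$, give each remaining arc the integer cost $\hat w_{ij}=\lceil nw_{ij}/(\gamma\Delta)\rceil\le n/\gamma$. If $\Delta=0$, give it cost $0$. Let $\hat{\mathcal R}$ be the set of remaining assignments with $\hat w(a)\le n/\gamma$. Then
$$\{a:w(a)\le(1-\gamma)\Delta\}\subseteq\hat{\mathcal R}\subseteq\{a:w(a)\le\Delta\}. \tag{5}$$
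Algorithm 1 applies to $\hat{\mathcal R}$ and takes time $\mathcal O^*(y^{0.45})$.

This alone is not enough, because the two outer sets in (5) may differ in size by an exponential factor. It will now be shown that rounding preserves a fixed power of the count, provided that it is also tried after forcing a shortest path.

Renumber $\mathcal N_2$ so that the identity $\iota$ is optimal, and hence $w_{ii}=0$. Regard $H$ as a directed graph on $\{1,\dots,n\}$ with weights $w$. An assignment is then a set of disjoint cycles covering all nodes, with loops counted as cycles. Let $d(u,v)$ denote distance, and fix a simple shortest path $Q_{uv}$ whenever one exists.

Let $\mathcal Q$ consist of all subpaths of the paths $Q_{uv}$, including the empty path, so that $|\mathcal Q|\le n^4$. For $S\in\mathcal Q$ put
$$\Delta_S=\Delta-\min\{w(a):S\subseteq a\},$$
and discard $S$ unless $\Delta_S\ge0$. Define
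$$\mathcal R_S=\{a:S\subseteq a,\ w(a)\le\Delta-\gamma\Delta_S\},\qquad\mathcal R=\bigcup_S\mathcal R_S .$$
Thus $\mathcal R_S$ is the smallest set in (5) for the subnetwork in which $S$ is forced. In particular, $\mathcal R_\emptyset=\{a:w(a)\le(1-\gamma)\Delta\}$.

**Lemma 4.** $|\mathcal R|\le N_H(\lambda)\le n^3|\mathcal R|^6$.

*Proof.* The first inequality is immediate. For the second, put
$$\sigma(u,v)=\Delta-d(u,v)-d(v,u).$$
A *piece* from $u$ to $v$ is a simple path from $u$ to $v$, together with disjoint cycles covering the nodes outside the path. The path has no arcs if $u=v$. The *excess* of a walk or piece from $u$ to $v$ is its weight minus $d(u,v)$. A piece with excess $\xi$ is *admissible* if $(n+1)\xi\le n\,\sigma(u,v)$.

*Step 1: every assignment with $w(a)\le\Delta$ is determined by three nodes and two admissible pieces whose ends are specified by those nodes.*

Let $u_0,u_1,\dots,u_k=u_0$ be a heaviest cycle of $a$. Let $A_i$ be the excess of the walk $u_0,\dots,u_i$ plus the weight of all other cycles of $a$. Let $B_i$ be the excess of the walk $u_i,\dots,u_k$. Then
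$$A_i+B_i=w(a)-d(u_0,u_i)-d(u_i,u_0)\le\sigma(u_0,u_i).$$
Since $B_0$ is the weight of the heaviest cycle, $A_0\le nB_0$. Take the largest $i\le k-1$ with $A_i\le nB_i$.

The first piece consists of the path $u_0,\dots,u_i$, the other cycles of $a$, and loops at the remaining nodes. Its excess is $A_i$, so it is admissible.

The second piece consists of the path $u_{i+1},\dots,u_k$ and loops elsewhere. Its excess is $B_{i+1}$. If $i+1=k$, this is zero. Otherwise $B_{i+1}<A_{i+1}/n$, by the choice of $i$. In both cases the piece is admissible.

Apart from loops, $a$ is the union of the two pieces and the arc $(u_i,u_{i+1})$. The three nodes are $u_0,u_i,u_{i+1}$.

*Step 2: for fixed $u$ and $v$ there are at most $|\mathcal R|^3$ admissible pieces from $u$ to $v$.*

Let $b$ be such a piece, with excess $\xi$, and write $\sigma=\sigma(u,v)$ and $Q=Q_{vu}$. In the multiset $b+Q$, every node has equal in-degree and out-degree, at most two. Add loops until all these degrees are two, and call the result $Z$. It determines $b$. Its weight is $\Delta-g$, where $g=\sigma-\xi$, and admissibility gives
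$$\sigma\le(n+1)g,\qquad \xi\le ng .$$
It suffices to find $a,a',a''\in\mathcal R$ with $Z+\iota=a+a'+a''$.

If $g\ge\gamma\Delta$, take $a=\iota$ and split $Z$ by (F2). Weights are non-negative, so all three assignments lie in $\mathcal R_\emptyset$.

Suppose now that $g<\gamma\Delta$. Then $\sigma<\Delta/(n+1)$, so
$$d(u,v)+d(v,u)>\frac{n\Delta}{n+1}, \tag{6}$$
and in particular $u\ne v$. Cut the path of $b$ at the nodes it shares with $Q$. This gives fewer than $n$ segments. Call a segment from $x$ to $x'$ *backward* if $x'$ precedes $x$ on $Q$. Such a segment forms a simple cycle with the subpath of $Q$ from $x'$ to $x$.

The path of $b$ runs from the last node of $Q$ to its first, so these cycles cover every arc of $Q$. Their sum is therefore a closed walk through $u$ and $v$. By (6), one of the cycles has weight greater than $\Delta/(n+1)$. Let $a$ be this cycle completed with loops. Let its segment run from $x$ to $x'$, and let $S$ be its subpath of $Q$.

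The multiset $Z+\iota-a$ arises from $Z$ by replacing that cycle with loops. All its degrees are two, and its weight is at most $\Delta-\Delta/(n+1)$. By (F2), it equals $a'+a''$ with $a',a''\in\mathcal R_\emptyset$.

It remains to check that $a\in\mathcal R_S$. We have $\Delta-w(a)\ge g\ge0$, so $\Delta_S\ge0$. Any assignment containing $S$ also contains a path from $x$ to $x'$, so its weight is at least $w(S)+d(x,x')$. The chosen segment has excess at most $\xi$, so this quantity is at least $w(a)-\xi$. Hence
$$\Delta_S\le\Delta-w(a)+\xi\le(n+1)\big(\Delta-w(a)\big).$$
It follows that $w(a)\le\Delta-\gamma\Delta_S$, as required.

Steps 1 and 2 together give $N_H(\lambda)\le n^3|\mathcal R|^6$. ∎

Lemma 4 yields a rough test of the size of a subnetwork. For an integer $s\ge1$, put $\tau=n^3(2n^4s)^6$.

> **Procedure 1** – *Testing a subnetwork* $H$
>
> **If** $H$ has no assignment with code at most $\lambda$ **Then Return** *small*
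>
> **For** each $S\in\mathcal Q$ with $\Delta_S\ge0$ **Do**
>
> $\qquad$ Force $S$, recompute the reduced costs and form the rounded set $\hat{\mathcal R}_S$ of (5)
>
> $\qquad$ Estimate $\min\{|\hat{\mathcal R}_S|,2s\}$ within $s/2$ by Algorithm 1
>
> **EndFor**
>
> **Return** *large* if some estimate is at least $3s/2$, and *small* otherwise

The procedure takes time $\mathcal O^*(s^{0.45})$. Suppose all its estimates are correct. If it answers *large*, then $N_H(\lambda)\ge s$ by (5). If it answers *small*, then every $\mathcal R_S$ has fewer than $2s$ elements, and $N_H(\lambda)\le\tau$ by Lemma 4.

Algorithm 2 partitions the assignments, as Murty's method does, but divides only the large parts. The small parts are then sampled.

> **Algorithm 2** – *Counter for arbitrary costs*
>
> 1. Set $s\leftarrow\lceil y^{0.15}\rceil$, and make $H$ the root of a tree.
> 2. For $i=0,\dots,n-1$, apply Procedure 1 to the subnetworks at depth $i$. If more than $y/s$ of them are large, return $y$. Otherwise give each large one a child for every arc leaving node $i+1$ of $\mathcal N_1$, in which that arc is forced.
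> 3. Add empty leaves until there are $L=\lceil1+n^2y/s\rceil$ leaves.
> 4. Draw $M=\lceil3L\tau\ln(4/\delta)/(\varepsilon^2y)\rceil$ leaves, independently and uniformly. In each, count the assignments with code at most $\lambda$ by Murty's algorithm. If the running total reaches $My/L$, stop at once and return $y$.
> 5. Return $L/M$ times the total.

**Theorem 2.** *For non-negative integer costs written in binary, selection and sampling can be done by a randomised algorithm in time $K^{0.92}\,\mathrm{poly}(n,\log C,1/\varepsilon)$.*

*Proof.* By Lemma 1, it suffices to show that Algorithm 2 is a counter with running time $\mathcal O^*(y^{0.92})$.

At each depth at most $y/s$ subnetworks are divided, so the tree has at most $L$ vertices. Choose the failure probabilities in Procedure 1 so that all tests are correct with probability at least $1-\delta/2$, and assume that they are.

Subnetworks at the same depth have disjoint sets of assignments. A return in step 2 therefore implies $N_H(\lambda)>y$, and the answer is correct.

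Otherwise the leaves partition the assignments of $H$. Each leaf is small, empty or at depth $n$, so it has at most $\tau$ assignments with code at most $\lambda$. Thus $L$ times the count in a random leaf lies in $[0,L\tau]$ and has mean $N_H(\lambda)$. Steps 4 and 5 return the minimum of $y$ and the average of $M$ such variables. By (1), the error is at most $\varepsilon y$ with probability at least $1-\delta/2$.

The tests take time
$$\mathcal O^*\big(Ls^{0.45}\log(2y)\big)=\mathcal O^*\big(y^{0.9175}\log(2y)\big).$$
Step 4 generates $\mathcal O(M+My/L)=\mathcal O^*(\tau)=\mathcal O^*(y^{0.9})$ assignments, each in polynomial time. Both bounds are $\mathcal O^*(y^{0.92})$. ∎

### 3.3 Example

Take the cost matrix used in [18],
$$\begin{bmatrix}0&0&2&2\\1&3&0&4\\0&6&1&0\\3&3&2&0\end{bmatrix}.$$
The coefficients of $t^0$, $t^1$ and $t^2$ in $\det(z_{ij}t^{c_{ij}})$ add up to
$$P=z_{12}z_{44}\,(z_{23}z_{31}-z_{21}z_{33}).$$
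So $|P|^2$ is distributed as $2+2\cos\theta$. Its mean is $2$, the number of assignments of cost at most $2$.

Repeating this factor shows the limit of the estimator. Take $k$ diagonal $2\times2$ blocks of cost $0$, with cost $1$ elsewhere. There are $N=2^k$ assignments of cost $0$, and $|P|^2$ is a product of $k$ independent copies of $2+2\cos\theta$.

Under the probability density $|P|^2/N$, the factors remain independent and their logarithms have mean $1$, by (3). Note that $e^k=N^{1+\alpha}$, and fix $0<\beta_1<\beta_2<\alpha$. By the law of large numbers, values below $N^{1+\beta_2}$ contribute only $o(N)$ to $\mathbb E|P|^2$. By Markov's inequality, larger values have probability at most $N^{-\beta_2}$. Hence the average of $N^{\beta_1}$ trials is $o(N)$ with probability tending to one.

Conversely, the proofs in Sect. 3.1 hold for every fixed $\eta\in(0,1]$, so $0.45$ may be replaced by any constant above $\alpha$. Thus $\alpha=\log_2(e/2)$ is the exact exponent for this estimator.

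## 4 Conclusions

Listing the $K$ best assignments is not necessary in order to sample from them almost uniformly, or to reach rank $K$ up to a small relative error. With randomisation, the dependence on $K$ falls to $K^{0.45}$ when the time may be polynomial in the largest cost, and to $K^{0.92}$ for costs written in binary.

These are worst-case bounds with polynomial factors of high degree, particularly in $1/\varepsilon$, and no claim is made about practical performance. Two questions remain open. The first is whether $a_K$ can be found exactly, for every $K$, in time sublinear in $K$. The second is whether approximate selection is possible in time polynomial in the input size and $1/\varepsilon$.
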